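# An h-Index Law for the Communication Cost of Efficient Multi-Class Logistic Regression with Multiple Rare Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider multi-class logistic regression with one major class and $K$ rare classes. Li, Huang and Wang (2025) showed that the rare classes can be fitted on separate machines without losing efficiency, provided each machine receives a subsample of the major class much larger than its own class. We determine how much communication is really needed. Let $p$ be the feature dimension. Let $h$ be the h-index of the rare class sizes, that is, the largest $h$ such that $h$ rare classes have at least $h$ observations each. For centered sub-Gaussian features, diverging $p$, any $K$, and class sizes of different orders, we prove that a total of $B$ bits allows asymptotically efficient estimation in every class if and only if

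$$\frac{B}{ph}+\frac{\log B}{\log p}\to\infty .$$

Necessity holds for all protocols, with unlimited interaction and computation, and no logarithmic factor is lost. Two rounds attain the threshold. The lower bound combines near-equality in the van Trees inequality with reverse hypercontractivity.

## 1. Introduction

This paper concerns the cost of fitting a multi-class logistic regression one class at a time. Li, Huang and Wang (2025) analyzed this model with one major class and several rare classes, extending the two-class theory of Wang (2020). They proved that the pairwise fits of Begg and Gray (1984) are then as efficient as the global maximum likelihood estimator (GMLE). Their subsample-based pairwise estimator (SPMLE) remains efficient when the major class is replaced by a subsample much larger than the rare class. The fits can run in parallel, but the subsample must first reach every machine.

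For a concrete case, think of an object recognition system with one archive of background images and thousands of object categories, each kept on its own machine. The largest categories may be orders of magnitude larger than the smallest. To make every fit efficient, the SPMLE broadcasts many more background images than the largest category contains. One could instead send a coreset, a sketch or synthetic data, or let the machines exchange gradients for many rounds. Which method needs the least communication, and how much does it need?

The existing literature does not answer this question. Work on rare events studies particular sampling or distribution schemes (Wang, 2020; Wang et al., 2021; Li et al., 2024). The theorems of Li, Huang and Wang (2025) keep $p$ and $K$ fixed and require comparable rare class sizes. Communication-efficient likelihood methods and the associated lower bounds mainly treat machines with identically distributed data (Zhang et al., 2013; Jordan et al., 2019; Barnes and Özgür, 2019). The closest lower bounds for compressed data are those of Munteanu et al. (2018) and Dexter et al. (2024), which concern one summary that approximates the logistic loss of a worst-case dataset. To our knowledge, no earlier result determines the communication needed for statistical efficiency when the data are divided by class.

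We give a necessary and sufficient condition. Write $n_1\ge\dots\ge n_K$ for the rare class sizes. They enter the condition through a single number,
$$h=\max\{k\le K:n_k\ge k\},$$
the index introduced by Hirsch (2005) for citation counts. When $h$ is at most polynomial in $p$, efficiency is attainable exactly when the total number of bits is of larger order than $ph$. This can be far below both the size $pn_1$ of the largest rare class and the number $pK$ of coefficients. For example, if $n_k\asymp n_1/k$, then $h=O(\sqrt{n_1})$.

The protocol attaining the threshold treats large and small rare classes differently. Each of the $h$ largest classes asks the major class one question, and the question and answer cost $O(p)$ bits. All other classes share one coarsely quantized subsample of size $O(h)$. The constants grow as the tolerated loss of efficiency shrinks.

The main work is to prove that no protocol does better. The optimal *rate* is attainable with no communication, so the argument has to detect a loss in the constant. Moreover, each machine has its own noisy information about the feature distribution, and messages may exploit all of it. This is the difficulty of index coding (Bar-Yossef et al., 2011) and of source coding for several informed decoders (Heegard and Berger, 1985). We overcome it by comparing the machines' independent samples with one common Gaussian observation process.

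Section 2 gives the model, the three theorems and some special cases. Section 3 discusses their scope. All proofs are in Appendix A.

## 2. The Asymptotic Theory

### 2.1. Model Setup and Rare Class Sizes

Let $Y\in\{0,1,\dots,K\}$ be the label and $X\in\mathbb R^p$ the feature. Assume
$$P(Y=k\mid X)=\frac{\exp(\alpha_k+X^\top\beta_k)}{1+\sum_{l=1}^K\exp(\alpha_l+X^\top\beta_l)},\qquad 1\le k\le K. \tag{1}$$
We condition on the labels, so that class $k$ consists of $n_k$ independent observations. Let $P_0$ be the law of $X$ in the major class $k=0$. By Bayes' formula, the law in class $k$ is $P_{\beta_k}$, where
$$dP_\beta(x)=\exp\{\beta^\top x-\psi(\beta)\}\,dP_0(x),\qquad \psi(\beta)=\log E_0e^{\beta^\top X}. \tag{2}$$
Conversely, (2) implies (1) for any positive class probabilities. Write $\mu(\beta)$ and $\Sigma(\beta)$ for the mean and covariance of $P_\beta$.

The law $P_0$ is unknown. All of $p$, $K$ and $n_k$ may vary with $N=\sum_{k=0}^K n_k\to\infty$. We order the rare classes so that $n_1\ge\dots\ge n_K$ and put $n_{K+1}=0$. Fix constants $R>0$ and $\Lambda\ge4$. Two conditions are imposed.

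**(C1)** $\|\beta_k\|\le R$ for all $k$. Moreover, $E_0X=0$, $\Sigma(0)\succeq I/\Lambda$, and $E_0e^{t^\top X}\le e^{\Lambda\|t\|^2/2}$ for all $t$.

**(C2)** $n_0/n_1\to\infty$, $n_K/p\to\infty$, and $p\ge\log n_1$.

The centering in (C1) amounts to treating the mean of the major class as public. Condition (C2) implies $p\to\infty$. It does not restrict $K$, and it does not require the rare classes to have comparable sizes.

### 2.2. Protocols and Efficiency

Machine $k$ holds the sample of class $k$, for $0\le k\le K$. The machines share a random seed and write on a public board, in any order and for any number of rounds. A *$B$-bit protocol* writes at most $B$ bits in total, so a broadcast is charged only once. At the end, each machine $k\ge1$ computes $\widehat\beta_k$ from its own sample, the board and the seed.

Write $\|x\|_A^2=x^\top Ax$. The risk of a protocol is
$$\sup_{\text{(C1)}}\ \max_{1\le k\le K}\ \frac{n_k}{p}\,E\big\|\widehat\beta_k-\beta_k\big\|^2_{\Sigma(\beta_k)} .$$
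Let $\mathcal R(B)$ be the infimum of the risk over all $B$-bit protocols.

The Cramér–Rao covariance for known $P_0$ is $\Sigma(\beta_k)^{-1}/n_k$, which corresponds to risk $1$. It is also the asymptotic covariance of the slopes of the GMLE and the SPMLE in Li, Huang and Wang (2025). Hence $\mathcal R(B)\to1$ means that full efficiency is attainable.

### 2.3. The Communication Threshold

**Theorem 2.1.** *Assume (C1) and (C2). For every sequence $B\ge1$ we have $\liminf\mathcal R(B)\ge1$. Moreover,*
$$\mathcal R(B)\to1\quad\text{if and only if}\quad \frac{B}{ph}+\frac{\log B}{\log p}\to\infty. \tag{3}$$

Appendix A.1 deduces this from Theorems 2.2 and 2.3 below. If $h\le p^{O(1)}$, condition (3) reduces to $B/(ph)\to\infty$. The second term matters only in low dimension, where moments of slowly growing order can be cheaper to send than observations.

### 2.4. The Anchored Estimator

Let $\omega>0$ be a function on $\mathbb R^p$. Call $m=E_0\{\omega(X)X\}/E_0\{\omega(X)\}$ its *anchor*. By (2),
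$$E_\beta\big\{\omega(X)e^{-\beta^\top X}(X-m)\big\}=0. \tag{4}$$
A machine that knows $m$ can therefore estimate $\beta$ by minimizing the convex function
$$t\mapsto\sum_i\omega(X_i)\exp\{-t^\top(X_i-m)\} \tag{5}$$
over its own observations. This is the objective used in entropy balancing (Hainmueller, 2012).

The choice $\omega=1$ has anchor $0$ and needs no communication. It gives a pilot estimate $b$. If we next take $\omega(x)\approx e^{b^\top x}$, then (4) is nearly the score equation for known $P_0$. The only missing ingredient is the anchor, and there are three ways to supply it.

1. **Query.** The machine posts $b$, and machine 0 replies with the anchor. The reply is short because the machine can already guess the anchor roughly. This is coding with side information (Wyner and Ziv, 1976), in the coloring form used by Davies et al. (2021).
2. **Subsample.** Machine 0 posts a subsample, using a bounded average number of bits per coordinate. Subtractive dithering (Gray and Stockham, 1993) lets the quantization bias be removed exactly.
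3. **Moments.** Machine 0 posts its low-order moments, and $\omega$ is a polynomial. Polynomial summaries for logistic regression were used by Huggins et al. (2017).

**Theorem 2.2.** *Assume (C1) and (C2). Then $\mathcal R(0)=O(1)$. For every $\varepsilon>0$ there are constants $C_\varepsilon,s_\varepsilon$, depending only on $\varepsilon,R,\Lambda$, such that for all large $N$ a risk of at most $1+\varepsilon$ is attained by each of the following:*

*(a) a two-round protocol with $C_\varepsilon\,p(\kappa+n_{\kappa+1})$ bits, for any integer $0\le\kappa\le K$;*

*(b) a protocol with $p^{s_\varepsilon}$ bits.*

*In (b), and in (a) with $\kappa=0$, only machine 0 writes.*

The proof is in Appendix A.2. In (a), the $\kappa$ largest classes use queries and the others share a subsample. Since $n_{h+1}\le h$, the choice $\kappa=h$ costs at most $2C_\varepsilon ph$ bits.

### 2.5. The Lower Bound for Interactive Protocols

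**Theorem 2.3.** *Assume (C1) and (C2), and fix an integer $s\ge1$. There are constants $c,C>0$, depending only on $s,R,\Lambda$, such that for every $B\ge 0$ and every integer $1\le\kappa\le\min(K,p^s)$,*
$$\mathcal R(B)\ \ge\ 1+c\,\min\Big(1,\frac{n_\kappa}{\kappa}\Big)\exp\Big(-\frac{CB}{p\kappa}\Big)-o(1). \tag{6}$$
*The bound remains true if the board is an arbitrary $B$-bit function of the seed, all $K+1$ samples and the true law $P_0$.*

The proof is in Appendix A.3. The hard distributions are mixtures of centered Gaussian laws with covariance eigenvalues in $[1/4,4]$. Thus the cost does not arise from heavy tails or nearly separated classes.

The argument has two parts. First, a nearly efficient $\widehat\beta_k$ forces machine $k$ to recover $\Theta(p)$ functionals of $P_0$ much more accurately than its own sample allows. Second, one fixed message is very unlikely to let many machines do this at once. The use of reverse hypercontractivity for the second part is inspired by Liu, van Handel and Verdú (2020).

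### 2.6. Some Special Cases

CASE 1. Suppose that $n_1\le p^{O(1)}$. Efficiency is attainable exactly when $B$ is of larger order than the corresponding entry of Table 1.

*Table 1.* Communication thresholds for three profiles of rare class sizes.

| Profile | Threshold $ph$, up to constants |
|---|---|
| $K$ fixed | $p$ |
| $n_1=\dots=n_K=n$ | $p\min(K,n)$ |
| $n_k\asymp n_1k^{-\gamma}$, with $\gamma>0$ | $p\min\{K,n_1^{1/(1+\gamma)}\}$ |

With equal sizes, the cost grows linearly in $K$ until the number of classes reaches the class size. Beyond that point, a shared subsample is optimal in order, even among fully interactive protocols.

CASE 2. Suppose that only machine 0 may write, as when the major class is summarized before the rare classes are seen. Then Theorem 2.1 holds with $h$ replaced by $n_1$. Sufficiency follows from Theorem 2.2(a) with $\kappa=0$ and from Theorem 2.2(b).

For necessity, note that the message and the rule of machine 1 can be reused for $n_1$ classes, each of size $n_1$, without increasing the risk. That configuration satisfies (C2) and has h-index $n_1$, so Theorem 2.1 applies to it.

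In particular, if $n_1\le p^{O(1)}$, every efficient summary needs $B/(pn_1)\to\infty$. Counting $p$ bits as one observation, this is the sampling condition of the SPMLE. That condition is therefore necessary for every kind of one-way summary, while interaction reduces the threshold by the factor $n_1/h$.

## 3. Concluding Remarks

We have determined when a class-by-class fit of model (1) can be fully efficient under a communication budget. Queries, a shared subsample and moments together cover every case in which efficiency is possible. Rounds after the second do not lower the threshold.

The results are asymptotic and minimax. A known parametric family for $P_0$ may allow less communication, and the constants are not optimized. The query protocol uses nets and colorings whose running time we do not analyze. Each estimate stays on its own machine, so collecting all the estimates is a separate cost. Class sizes comparable to $p$, and signals $\|\beta_k\|$ that diverge, lie outside our assumptions.

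## A. Supplementary Material

The constants $c,C>0$ may change from line to line. They depend only on $R,\Lambda$, and in Appendix A.3 also on $s$. All asymptotic statements are uniform over $k$ and over the parameters allowed by (C1).

### A.1. Proof of Theorem 2.1

Theorem 2.3 with $\kappa=1$ gives $\liminf\mathcal R(B)\ge1$.

Suppose that the sum in (3) diverges, and fix $\varepsilon>0$. For every large $N$, either $B\ge2C_\varepsilon ph$ or $B\ge p^{s_\varepsilon}$. Theorem 2.2 then gives $\mathcal R(B)\le1+\varepsilon$.

Otherwise, along a subsequence, $B\le Aph$ and $B\le p^s$ for some fixed $A\ge1$ and integer $s\ge1$. Take $\kappa=\min(h,p^s)$. Then $n_\kappa\ge n_h\ge h\ge\kappa$ and $B/(p\kappa)\le A$. By (6), $\mathcal R(B)\ge1+ce^{-CA}-o(1)$ along this subsequence. ∎

### A.2. Proof of Theorem 2.2

STEP 1. We record four elementary facts.

**(F1) Moments.** Let $\|\beta\|\le3R$, so that $0\le\psi(\beta)\le C$. For fixed $j$, unit vectors $u$ and bounded $t$, (C1) and the Cauchy–Schwarz inequality give
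$$E_\beta\big(e^{|t^\top X|}|u^\top X|^j\big)=O(1),\qquad E_\beta\big(e^{|t^\top X|}\|X\|^j\big)=O(p^{j/2}).$$
The derivatives of $\mu$ and $\Sigma$ are second and third central moments. Hence $\mu$ and $\Sigma$ are bounded and Lipschitz on this ball, in the Euclidean and operator norms.

The Paley–Zygmund inequality gives $P_0(|u^\top X-a|\ge c)\ge c$ for every real $a$. Also, $P_0(A)^2\le P_\beta(A)\,E_0e^{\psi(\beta)-\beta^\top X}\le CP_\beta(A)$ for every event $A$. Therefore
$$P_\beta(|u^\top X-a|\ge c)\ge c,\qquad cI\preceq\Sigma(\beta)\preceq CI. \tag{7}$$

**(F2) Uniform convergence.** Consider the sets $\{x:t^\top x\le a_1,\ |u^\top x-a_2|\ge a_3\}$, intersected with one fixed set. They have VC dimension $O(p)$. Fix $\epsilon>0$ and let $n/p\to\infty$. With probability at least $1-e^{-c\epsilon^2n}$, their empirical probabilities are all within $\epsilon$ of the true ones. This follows from the VC bound $C\sqrt{p/n}$ on the expected supremum (Vershynin, 2018, Theorem 8.3.23) and the bounded differences inequality.

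**(F3) Convexity.** Let $\widehat t$ minimize $Q$ over a convex set that contains $\beta$ and on which $\nabla^2Q\succeq A\succ0$. Then $\|\widehat t-\beta\|_A\le\|\nabla Q(\beta)\|_{A^{-1}}$, because
$$\|\widehat t-\beta\|_A^2\le\{\nabla Q(\widehat t)-\nabla Q(\beta)\}^\top(\widehat t-\beta)\le-\nabla Q(\beta)^\top(\widehat t-\beta).$$

**(F4) Ratios.** Let $(f_i,Z_i)$, $i\le n$, be i.i.d., with $Ef\ge c$, $Ef^2\le C$ and $E(f^2\|Z\|^2)\le Cp$. By Chebyshev's inequality, $\sum_if_iZ_i/\sum_if_i$ is within $O_p(\sqrt{p/n})$ of $E(fZ)/Ef$.

STEP 2. We analyze the estimator that uses no communication. Fix a rare class and drop the index $k$. Let $\check\beta$ minimize $n^{-1}\sum_ie^{-t^\top X_i}$ over $\|t\|\le R$.

By (7) and Markov's inequality, $P_\beta(t^\top X\le C,\ |u^\top X|\ge c)\ge c$ for all $\|t\|\le R$ and unit $u$. By (F2), with probability at least $1-e^{-cn}$, the Hessian is at least $cI$ on the whole ball.

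The gradient at $\beta$ is an average of the i.i.d. vectors $-e^{-\beta^\top X_i}X_i$. They have mean zero by (4), and their norms have fourth moment $O(p^2)$. Using (F3) on the above event and $\|\check\beta-\beta\|\le2R$ off it, we get
$$E\|\check\beta-\beta\|^4\le C(p/n)^2. \tag{8}$$
This proves $\mathcal R(0)=O(1)$.

STEP 3. We show that an accurate anchor gives near-efficiency. Fix a small $\eta>0$. Let $\widetilde\beta$ be the estimator of Step 2 computed from the first $n'=\lceil\eta n\rceil$ observations. Let $b$ be its nearest point in a fixed $\eta$-net of the ball of radius $R$, of size at most $(1+2R/\eta)^p$.

By (8), $\|b-\beta\|\le2\eta$ with probability tending to one. The next computations are conditional on the first $n'$ observations, on this event.

Put $\omega(x)=g(b^\top x)$. Here $g$ is either the exponential function or its Taylor polynomial of even degree $r$, with $2^{-r}\le\eta$. In both cases,
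$$0<g(z)\le e^{|z|},\qquad |g(z)-e^z|\le\eta e^{2|z|}.$$
Let $w(x)=\omega(x)e^{-\beta^\top x}$. By (F1), $\|w-1\|_{L^4(P_\beta)}\le C\eta$. It follows that $E_0\omega\ge E_\beta w\ge1/2$ and
$$\|m-\mu(\beta)\|=\big\|E_\beta[(w-1)\{X-\mu(\beta)\}]\big\|\big/E_\beta w\le C\eta .$$

Suppose the machine has a vector $\widehat m$, possibly depending on all the data, such that
$$P\big(\|\widehat m-m\|>\eta\sqrt{p/n}\big)\le\eta+o(1). \tag{9}$$
Let $\beta^\dagger$ minimize (5) over $\|t-b\|\le2\eta$, using $\widehat m$ and the observations $i>n'$. Write $\mathbb E_n$ for the average over these observations. Up to a positive factor, the objective is
$$Q(t)=\mathbb E_n\big[w(X)\exp\{-(t-\beta)^\top Z\}\big],\qquad Z=X-\widehat m .$$

For a unit vector $u$,
$$u^\top\nabla^2Q(t)u\ge(1-\sqrt\eta)e^{-\sqrt\eta}\,\mathbb E_n\Big[\mathbf 1\big\{w\ge1-\sqrt\eta,\ (t-\beta)^\top Z\le\sqrt\eta\big\}\min\big\{(u^\top Z)^2,\eta^{-1/4}\big\}\Big].$$
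Write the minimum as an integral of indicators. By (F2), the last average is within $o_p(1)$ of its $P_\beta$-integral, uniformly in $u$, $t$ and the value of $\widehat m$.

Now take $\|t-\beta\|\le4\eta$ and $\|\widehat m-\mu(\beta)\|\le C\eta$. The indicator vanishes with probability $O(\eta)$, by Chebyshev's inequality. The truncation costs $O(\eta^{1/4})$, by the fourth moment bound. Hence, with $\Sigma=\Sigma(\beta)$,
$$\nabla^2Q(t)\succeq(1-C\eta^{1/4})\Sigma\qquad\text{for all }\|t-b\|\le2\eta. \tag{10}$$
Let $\mathcal G$ be the event that $\|b-\beta\|\le2\eta$, that $\|\widehat m-m\|\le\eta\sqrt{p/n}$, and that (10) holds. Then $P(\mathcal G^c)\le2\eta$ for large $N$.

Next,
$$\nabla Q(\beta)=-\mathbb E_n\{w(X)(X-m)\}+(\widehat m-m)\,\mathbb E_nw .$$
The first term has mean zero by (4). Its expected squared $\Sigma^{-1}$-norm is
$$\frac{E_\beta\big(w^2\|X-m\|^2_{\Sigma^{-1}}\big)}{n-n'}\le(1+C\eta)\frac pn .$$
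On $\mathcal G$, the second term has $L^2$ norm at most $C\eta\sqrt{p/n}$. Write $\ell(t)=(n/p)\|t-\beta\|^2_\Sigma$. By (F3),
$$E\{\ell(\beta^\dagger)\mathbf 1_{\mathcal G}\}\le1+C\eta^{1/4}.$$

It remains to control the loss off $\mathcal G$. Let $\mathcal T=\{\|\beta^\dagger-\check\beta\|^2>\eta^{-1/2}p/n\}$. The machine outputs $\widehat\beta=\check\beta$ on $\mathcal T$ and $\widehat\beta=\beta^\dagger$ otherwise. Markov's inequality gives $P(\mathcal T\cap\mathcal G)\le C\eta^{1/2}$, and
$$\ell(\widehat\beta)\le\ell(\beta^\dagger)\mathbf 1_{\mathcal G}+C\eta^{-1/2}\mathbf 1_{\mathcal G^c}+2\ell(\check\beta)\mathbf 1_{\mathcal T\cup\mathcal G^c}.$$
By (8) and the Cauchy–Schwarz inequality, $E\ell(\widehat\beta)\le1+C\eta^{1/4}$. Choose $\eta$ so that this is at most $1+\varepsilon$.

STEP 4. We establish (9) for the three methods. Let $m^*$ be the empirical version of $m$ computed from the whole major class. That sample is independent of $b$, so (F4) and (C2) give $\|m^*-m\|=o_p(\sqrt{p/n})$. Below, $A$ is a large constant depending on $\eta$.

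*Query.* Take $g=\exp$, so that $m=\mu(b)$. The machine posts $b$ with $O_\eta(p)$ bits. It also computes
$$\widetilde m=\mathbb E_n\big\{Xe^{(b-\widetilde\beta)^\top X}\big\}\big/\mathbb E_n\big\{e^{(b-\widetilde\beta)^\top X}\big\},$$
which estimates $\mu(b+\beta-\widetilde\beta)$. By (F1), (F4) and (8), $\|\widetilde m-m\|\le A\sqrt{p/n}$ with probability at least $1-\eta$.

Fix a maximal $(\eta/2)\sqrt{p/n}$-separated subset of $\mathbb R^p$. Color it greedily so that points within distance $2(A+1)\sqrt{p/n}$ get different colors. By a volume comparison, $\{1+8(A+1)/\eta\}^p$ colors suffice.

Machine 0 posts the color of the point nearest to $m^*$, using $O_\eta(p)$ bits. The receiver takes $\widehat m$ to be the point of that color nearest to $\widetilde m$. With probability at least $1-\eta-o(1)$, the intended point is within $\eta\sqrt{p/n}$ of $m$ and within $(A+\eta)\sqrt{p/n}$ of $\widetilde m$. It is then recovered exactly, and (9) holds.

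*Subsample.* Take $g=\exp$, and suppose $n\le n_{\kappa+1}$. Machine 0 takes $n_*=\lceil An_{\kappa+1}\rceil$ of its observations, which is possible by (C2). Let $\xi_i$ be independent uniform vectors on $[-1/2,1/2]^p$, drawn from the seed. Machine 0 posts the integer vectors $L_i$ obtained by rounding $X_i+\xi_i$.

A signed unary code for these vectors has expected length $O(pn_*)$. It therefore fits in $O_\eta(pn_*)$ bits with probability at least $1-\eta/2$. If it does not fit, zeros are posted.

We have $X_i'=L_i-\xi_i=X_i+\xi_i'$, where $\xi_i'$ is uniform on the same cube and independent of $X_i$. Hence
$$\frac{E(X'e^{b^\top X'})}{Ee^{b^\top X'}}=m+\frac{E(\xi'e^{b^\top\xi'})}{Ee^{b^\top\xi'}} .$$
The last term is known. The receiver estimates the left side from the $X_i'$ and subtracts that term. Since $X'$ is centered and sub-Gaussian, (F4) gives error $O_p(\sqrt{p/n_*})$. Thus (9) holds when $A$ is large.

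Using queries for $k\le\kappa$ and one common subsample for $k>\kappa$ proves (a).

*Moments.* Take $g$ to be the Taylor polynomial. Machine 0 posts all its empirical mixed moments of order at most $r+1$, clipped to $[-e^p,e^p]$ and rounded to precision $e^{-2p}$. For large $p$ this takes at most $p^{r+3}$ bits. By Markov's inequality, with probability tending to one no moment is clipped.

The numerator and denominator of $m^*$ are linear combinations of these moments, with coefficients of total size polynomial in $p$. The denominator is at least $1/4$ with probability tending to one. Since $n\le e^p$, rounding changes $m^*$ by $o_p(\sqrt{p/n})$. This proves (9), and hence (b). ∎

### A.3. Proof of Theorem 2.3

We use the following case of the Gaussian reverse hypercontractive inequality (Borell, 1982). If $Z,Z'$ are independent standard Gaussian vectors and $f\ge0$ is bounded and measurable, then
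$$\exp\Big[E\log E\big\{f\big((Z+Z')/\sqrt2\big)\,\big|\,Z\big\}\Big]\ \ge\ \big\{Ef(Z)^{1/2}\big\}^2. \tag{11}$$
For $0\le f\le1$, the right side is at least $\{Ef(Z)\}^2$.

We also use the standard bound that an $a\times b$ standard Gaussian matrix has operator norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$.

Fix a protocol with risk $\mathcal R$. We may assume $\mathcal R\le2$. No constant or $o(1)$ term below depends on the protocol.

STEP 1. We construct a prior. Put $d=\lfloor p/(s+2)\rfloor$. Let $q$ be the smallest power of two such that
$$(q-1)^s\ge\max\big\{\kappa/d,\ \min(n_K/d,\sqrt d)\big\},$$
and put $M=q^s$. Since $\kappa\le p^s$, for large $N$ we have
$$q\le d,\qquad M\to\infty,\qquad Md\le C\max(\kappa,n_K). \tag{12}$$
Let $(\chi_{lj})$ be a $q\times q$ Hadamard matrix whose first row consists of ones.

Split $X=(U,G,V)$, with $G,V\in\mathbb R^d$. Index $s(q-1)$ of the coordinates of $U$ by pairs $(t,l)$, with $1\le t\le s$ and $2\le l\le q$. For $j=(j_1,\dots,j_s)\in\{1,\dots,q\}^s$, let $D_j$ be diagonal, with entry $1+\chi_{lj_t}/2$ at $(t,l)$ and $1$ elsewhere.

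Let $S=(S_j)$ be a family of $d\times d$ matrices. Define $P_0$ by drawing a uniform latent index $J$ and setting
$$U\sim N(0,D_J),\qquad G\sim N(0,I),\qquad V=S_JG+\xi,\qquad \xi\sim N(0,I),$$
where $U,G,\xi$ are independent given $J$. Let $\Gamma_j$ be the covariance of $X$ given $J=j$.

Give the entries of $S$ independent $N(0,1/(9d))$ priors. The event $\mathcal S=\{\max_j\|S_j\|\le1\}$ has probability at least $1-Me^{-d/2}\to1$. On $\mathcal S$ we have $I/4\preceq\Gamma_j\preceq4I$, so $P_0$ satisfies (C1).

Under the tilt $\beta=(\beta^U,\beta^G,\beta^V)$, the latent index has probabilities
$$w_j(\beta)\propto\exp\big\{\beta^{U\top}D_j\beta^U/2+\|\beta^G+S_j^\top\beta^V\|^2/2\big\}. \tag{13}$$
On $\mathcal S$, these are at most $C/M$ when $\|\beta\|\le R$. Given $J=j$,
$$U\sim N(D_j\beta^U,D_j),\qquad G=\beta^G+S_j^\top\beta^V+\zeta,\qquad V=S_jG+\beta^V+\xi, \tag{14}$$
where $\zeta,\xi$ are standard Gaussian and $U,\zeta,\xi$ are independent.

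Assign to the classes $k\le\kappa$ distinct pairs $(l,i)\in\{2,\dots,q\}^s\times\{1,\dots,d\}$. With $a=R/(2\sqrt{s+1})$, define
$$\beta_k^\circ=\Big(a\sum_{t=1}^se_{(t,l_t)},\ ae_i,\ 0\Big),\qquad\|\beta_k^\circ\|=R/2 .$$
Put $\tau=\tanh(a^2/4)$. At $\beta_k^\circ$, the probabilities (13) equal
$$W_{lj}=\prod_{t=1}^s\frac{1+\tau\chi_{l_tj_t}}q ,$$
which does not involve $S$. The $V$-block of $\mu(\beta_k^\circ)$ is
$$F_k=a\sum_jW_{lj}S_je_i\in\mathbb R^d .$$
The matrix $W$ is the $s$-th Kronecker power of a matrix $W_1$ with $W_1W_1^\top=(\mathbf 1\mathbf 1^\top+\tau^2I)/q$. Hence $WW^\top\succeq\tau^{2s}I/M$. Different values of $i$ use different columns of the $S_j$. The linear map $\Phi:S\mapsto(F_1,\dots,F_\kappa)$ therefore satisfies
$$\Phi\Phi^\top\succeq(c/M)I. \tag{15}$$

Finally, let $T=\min(M,d,n_K/p)^{1/8}\to\infty$ and $\rho_k=T/\sqrt{n_k}$. For $k\le\kappa$, put $\beta_k=\beta_k^\circ+z_k$. The coordinates of the $z_k$ are independent of each other and of $S$. Those of $z_k$ have density $\rho_k^{-1}\cos^2\{\pi z/(2\rho_k)\}$ on $[-\rho_k,\rho_k]$, whose Fisher information is $\pi^2n_k/T^2$.

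Since $\|z_k\|^2\le T^2p/n_k\to0$, we have $\|\beta_k\|\le R$ for large $N$. Set $\beta_k=0$ for $k>\kappa$.

STEP 2. We show that near-efficiency forces machine $k$ to recover $F_k$. Let $\bar V_k$ be its sample mean of $V$, and define
$$\widehat F_k=\bar V_k-\tfrac{10}9\widehat\beta_k^V .$$
We claim that there is a number $\delta>0$, with $\delta\le C\{\mathcal R-1+o(1)\}$, such that
$$E\big(\|\widehat F_k-F_k\|^2\mathbf 1_{\mathcal S}\big)\le\delta d/n_k\qquad\text{for all }k\le\kappa. \tag{16}$$

Drop the index $k$ and condition on $S\in\mathcal S$. Put $H=\Sigma(\beta^\circ)$. By (F1), $\|\Sigma(\beta)-H\|=o(1)$. Let $\nu$ be the density of $z$, and let
$$\Psi=n\{\bar X-\mu(\beta)\}+\nabla\log\nu(z).$$
Given $S$, the other samples and the seed are independent of $\beta$ and of this machine's sample. Integration by parts in $\beta$, as in the proof of the van Trees inequality (Gill and Levit, 1995), gives $E\{(\widehat\beta-\beta)^\top\Psi\}=p$. Also,
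$$E\|\Psi\|^2_{H^{-1}}=nE\operatorname{tr}\{H^{-1}\Sigma(\beta)\}+\frac{\pi^2n}{T^2}\operatorname{tr}H^{-1}=np\{1+o(1)\}.$$
Expanding the square yields
$$E\big\|H(\widehat\beta-\beta)-\Psi/n\big\|^2_{H^{-1}}\le\{\mathcal R-1+o(1)\}\,p/n .$$

Two further terms are negligible. First, $E\|\nabla\log\nu(z)/n\|^2=o(p/n)$. Second, by (F1),
$$\|\mu(\beta)-\mu(\beta^\circ)-Hz\|^2\le C\|z\|^4\le CT^4p^2/n^2=o(p/n). \tag{17}$$
Consequently the residual $\varrho=\bar X-\mu(\beta^\circ)-H(\widehat\beta-\beta^\circ)$ satisfies
$$E\|\varrho\|^2\le C\{\mathcal R-1+o(1)\}\,p/n. \tag{18}$$

We next remove the unknown matrix $H$. Let $\Xi$ consist of the last $d$ rows of $H-\frac{10}9I$. On $\mathcal S$ we have $\|\Xi\|\le C$.

The matrix $H$ is $\sum_jW_{lj}\Gamma_j$ plus the covariance of the component means $\Gamma_J\beta^\circ$. On $\mathcal S$, the latter has bounded trace and hence bounded Frobenius norm. The contribution of the former to $\Xi$ is
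$$\Big(0,\ \sum_jW_{lj}S_j,\ \sum_jW_{lj}(S_jS_j^\top-I/9)\Big).$$
Under the prior, these are sums of independent centered matrices, and $\sum_jW_{lj}^2\le C/M$. Hence $E(\|\Xi\|_F^2\mathbf 1_{\mathcal S})\le C(d/M+1)$.

By the definitions,
$$\widehat F-F=\varrho^V+\Xi(\widehat\beta-\beta^\circ)=\varrho^V-\Xi H^{-1}\varrho+\Xi H^{-1}\{\bar X-\mu(\beta^\circ)\}.$$
The first two terms on the right are controlled by (18). In the third, split $\bar X-\mu(\beta^\circ)$ into $\bar X-\mu(\beta)$, $Hz$ and the remainder in (17). Given $S$, the first two pieces have second moment matrices at most $CT^2I/n$. So the third term has mean square on $\mathcal S$ at most
$$CT^2(d/M+1)/n+o(p/n)=o(p/n).$$
This proves (16).

STEP 3. We compare each sample with a Gaussian observation of $S$. Augment the sample by its latent indices $J_i$. Let $\mathbb P_k$ be the law of the augmented sample of class $k$, given $(S,\beta_k)$.

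Let $\mathbb Q_k$ be the law that keeps (14) but draws the indices from $w_j^\circ\propto\exp(\beta^{U\top}D_j\beta^U/2)$. These probabilities do not involve $S$. By (13),
$$w_j\propto w_j^\circ e^{\Delta_j},\qquad\Delta_j=\beta^{G\top}S_j^\top\beta^V+\|S_j^\top\beta^V\|^2/2 .$$
On $\mathcal S$ the $\Delta_j$ are bounded, so
$$\sum_j\frac{w_j^2}{w_j^\circ}=1+\frac{\operatorname{var}_{w^\circ}(e^{\Delta})}{(E_{w^\circ}e^{\Delta})^2}\le1+C\sum_jw_j^\circ\Delta_j^2 .$$

Let $\mathcal U_k=\{n_k\sum_jw_j^\circ\Delta_j^2\le d\}$. Since $S$ is independent of $\beta_k$ and $\|\beta_k^V\|^2\le T^2d/n_k$,
$$E\Big(n_k\sum_jw_j^\circ\Delta_j^2\Big)\le C\big(T^2+T^4d^2/n_k\big)=o(d).$$
Thus $P(\mathcal U_k)\to1$. On $\mathcal S\cap\mathcal U_k$, the Cauchy–Schwarz inequality gives
$$\mathbb P_k(A)\le e^{Cd}\,\mathbb Q_k(A)^{1/2}\qquad\text{for every event }A. \tag{19}$$

Put $\lambda_k=C_1(n_k/M+d)$. Let $\mathcal D_k$ be the event that, for every $j$,
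$$\#\{i:J_i=j\}\le\lambda_k,\qquad\Big\|\sum_{i:J_i=j}G_iG_i^\top\Big\|\le\lambda_k .$$
On $\mathcal S$ we have $w_j\le C/M$, and the $G_i$ have bounded means given the indices. For a large constant $C_1$, the Chernoff bound and the Gaussian matrix bound give $\mathbb P_k(\mathcal D_k^c)\le2Me^{-d/2}\to0$.

Now suppose we are given $\beta_k$ and two noisy copies $S',S''$ of $S$, with independent $N(0,1/\lambda_k)$ errors in all entries. Let $L$ be a linear map with $\|L\|^2\le\lambda_k$. Adding independent $N(0,I-LL^\top/\lambda_k)$ noise to $L(S')$ produces a vector with law $N(L(S),I)$, given $S$. This allows the following simulation.

1. Draw the $J_i$ from $w^\circ$ and the $U_i$ from (14). Stop with failure if some index occurs more than $\lambda_k$ times.
2. The map $S\mapsto(S_{J_i}^\top\beta_k^V)_i$ now has squared norm at most $\lambda_k$, because $\|\beta_k^V\|\le1$. Use $S'$ to generate the $G_i$ as in (14). Stop with failure if $\mathcal D_k$ does not hold.
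3. The map $S\mapsto(S_{J_i}G_i)_i$ now has squared norm at most $\lambda_k$. Use $S''$ to generate the $V_i$ as in (14).

The simulation uses $S$ only through $(S',S'')$. Given $(S,\beta_k)$, it outputs a sample in a set $A$ with probability $\mathbb Q_k(A\cap\mathcal D_k)$.

STEP 4. We show that one fixed message rarely serves many machines. Fix the seed and a value $y$ of the board. Let $\widehat F_k^y$ be the estimate that machine $k$ would compute from $y$. It is a function of sample $k$ alone. Define
$$A_k=\big\{\|\widehat F_k^y-F_k\|^2\le8\delta d/n_k\big\}\cap\mathcal D_k,\qquad\theta=\max(1,\kappa/n_\kappa).$$
We claim that for every $\mathcal I\subseteq\{1,\dots,\kappa\}$,
$$P\Big(\mathcal S\cap\bigcap_{k\in\mathcal I}(\mathcal U_k\cap A_k)\Big)\le(C\delta\theta)^{d|\mathcal I|/8}. \tag{20}$$

To prove this, consider an auxiliary experiment with the same prior, not restricted to $\mathcal S$. Let
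$$O_t=t\,(S,S)+\mathbf B_t ,$$
where $\mathbf B$ is an independent standard Brownian motion. Give machine $k$ the pair
$$(S_k',S_k'')=\frac{O_{2\lambda_k}}{2\lambda_k}+\frac{Z_k'}{\sqrt{2\lambda_k}}=(S,S)+\frac1{\sqrt{\lambda_k}}\cdot\frac{Z_k+Z_k'}{\sqrt2}.$$
Here $Z_k=\mathbf B_{2\lambda_k}/\sqrt{2\lambda_k}$, and the $Z_k'$ are fresh independent standard Gaussian vectors. Each machine runs the simulation of Step 3 with its own independent randomness. Say that it *succeeds* if it outputs a sample in $A_k$.

Let $\varphi_k$ be its success probability given $S$, all the $\beta_l$ and $\mathbf B$. Fix $S$ and the $\beta_l$. Apply (11) to the success probability viewed as a function of $(Z_k+Z_k')/\sqrt2$. This function lies in $[0,1]$ and has mean $\mathbb Q_k(A_k)$. Hence $\exp(E_{\mathbf B}\log\varphi_k)\ge\mathbb Q_k(A_k)^2$, and Jensen's inequality gives
$$E_{\mathbf B}\prod_{k\in\mathcal I}\varphi_k\ \ge\ \prod_{k\in\mathcal I}\mathbb Q_k(A_k)^2. \tag{21}$$

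The expectation $E\prod_{k\in\mathcal I}\varphi_k$ is the probability that all machines in $\mathcal I$ succeed. We bound it by removing one machine at a time.

Let $k$ be the smallest index in $\mathcal I$, so that $\lambda_k$ is the largest. Condition on all the $\beta_l$, all the $Z_l'$, the simulation randomness and the path $(O_t)_{t\le2\lambda_k}$. This determines the simulated output of every machine in $\mathcal I$. The conditional law of $S$ is Gaussian with covariance $(9d+4\lambda_k)^{-1}I$. By (15) and (12), $(F_l)_{l\in\mathcal I}$ is conditionally Gaussian with covariance at least
$$\frac{c}{M(9d+4\lambda_k)}\,I\ \succeq\ \frac{c'}{n_k+Md}\,I\ \succeq\ \frac{c''}{\theta n_k}\,I .$$

Condition further on $F_l$ for $l\in\mathcal I\setminus\{k\}$. This determines whether the other machines succeed. The conditional covariance of $F_k$ is a Schur complement, so it obeys the same lower bound.

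A ball of radius $r$ in $\mathbb R^d$ has volume at most $(2\pi er^2/d)^{d/2}$. Bounding the Gaussian density by its maximum, machine $k$ succeeds with conditional probability at most $(C\delta\theta)^{d/2}$. Induction on $|\mathcal I|$ gives
$$E\prod_{k\in\mathcal I}\varphi_k\le(C\delta\theta)^{d|\mathcal I|/2}. \tag{22}$$

In the original experiment, the samples are independent given the parameters. By (19), Jensen's inequality and (21), the left side of (20) is at most
$$e^{Cd|\mathcal I|}\,E\prod_{k\in\mathcal I}\mathbb Q_k(A_k)^{1/2}\le e^{Cd|\mathcal I|}\Big\{E\prod_{k\in\mathcal I}\mathbb Q_k(A_k)^2\Big\}^{1/4}\le e^{Cd|\mathcal I|}\Big(E\prod_{k\in\mathcal I}\varphi_k\Big)^{1/4}.$$
Together with (22), this proves (20).

STEP 5. We count messages. In the actual run of the protocol, call machine $k\le\kappa$ *good* if $\mathcal S$, $\mathcal U_k$ and $\mathcal D_k$ hold and $\|\widehat F_k-F_k\|^2\le8\delta d/n_k$.

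By (16) and Step 3, each machine is good with probability at least $7/8-o(1)\ge3/4$. By Markov's inequality, with probability at least $1/2$, at least $\lceil\kappa/2\rceil$ machines are good. In that case the event in (20) occurs for some board value $y$ and some set $\mathcal I$ of size $\lceil\kappa/2\rceil$.

For each seed there are at most $2^B$ values of $y$. This is the only place where the budget is used, and it does not matter how $y$ was produced. A union bound, averaged over the seed, gives
$$\tfrac12\le2^{B+\kappa}(C\delta\theta)^{d\lceil\kappa/2\rceil/8}.$$
Therefore
$$C\delta\theta\ \ge\ 2^{-16(B+\kappa+1)/(d\kappa)}\ \ge\ c\exp\Big(-\frac{C'B}{p\kappa}\Big).$$
Since $\delta\le C\{\mathcal R-1+o(1)\}$ and $1/\theta=\min(1,n_\kappa/\kappa)$, taking the infimum over protocols proves (6). ∎
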